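\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bard}{\bar{d}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Fundamental Limits on Rateless Data Acquisition: At High Noise, Fountain Codes Are Extremal among All Boolean Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of $k$ uniform bits from answers to independent, identically distributed Boolean queries. Each answer is flipped with probability $(1-\theta)/2$, and the number of answers is not known in advance. Let $Q(t)$ be one minus the minimum mean square error per bit after $\lfloor tk/\theta^2\rfloor$ answers. We prove that every query distribution, linear or not, satisfies $\int_0^\infty G(Q(t))t^{-2}dt\le 1/(2-2\theta^2)$ for an explicit increasing function $G$. In the limit $k\to\infty$, $\theta\to0$, and under optimal decoding, equality holds for every Fountain code with a fixed, finitely supported degree distribution that includes degree one. In this limit, therefore, no other query distribution can beat such a code over one range of sample sizes without losing over another. Conversely, when the average query size is bounded, every limiting curve that attains equality is a limit of Fountain curves. For fixed $\theta$ and large $k$, we also determine within a factor $1-\theta^2$ how many nonadaptive queries of a given average size are needed to remove a given fraction of the entropy. For a Gaussian source on a Gaussian channel of unlimited bandwidth, the same method gives the exact minimum energy for an infinite family of distortion--noise profiles.
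\end{abstract}

\section{Introduction}

In crowdsourcing, active learning and experimental design, data are acquired by posing questions about unknown labels and combining the answers. The answers can be very noisy~\cite{kos}, and the designer often cannot control how many of them come back. Suppose that $k$ images are to be labeled by workers who are only slightly better than chance, and who may skip any question. A query design is then described by a curve, which gives the accuracy of the estimated labels as a function of the number of answers. This paper asks how good that curve can be.

Chung, Lee and Hero~\cite{clh} proposed to handle skipped questions by drawing the queries independently, as in a Fountain code~\cite{luby}. Each query asks for the parity of a uniformly random set of labels, whose average size $\bard$ is called the \emph{query difficulty}. For error-free answers, they showed that exact recovery takes on the order of $\max\{k,(k\log k)/\bard\}$ answers. They closed by asking about partial recovery, and about inaccurate answers whose error probability depends on the difficulty. Later work treated almost exact recovery from error-free answers~\cite{clkh} and exact recovery from noisy answers~\cite{kc}, in both cases with parity queries.

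Two simple designs show what is at stake in partial recovery. If each query asks for one label, the accuracy grows from the first answer on, but it approaches one slowly. If each query asks for the parity of many labels, almost nothing can be said about any label until the number of answers reaches the Shannon limit, and then almost all labels are recovered. Mixtures of query sizes give intermediate curves. However, parities of uniformly random sets are a very small part of the design space. One could favor some labels, organize the sets into blocks, or ask for majorities or other nonlinear functions. Could such a design beat a Fountain code at every sample size?

Most results on these curves concern a restricted class of codes. Sanghavi~\cite{sanghavi} studied Fountain codes with error-free symbols under peeling decoding. The area under the recovery curve of a symmetric linear ensemble was bounded in~\cite{hby} for peeling and in~\cite{beg} for optimal decoding. For noisy channels, the matching condition of~\cite{mmu} and the low signal-to-noise designs of~\cite{sjl} concern iterative decoding of random ensembles. The restriction to linear codes matters, since majority codes can outperform them in partial recovery on erasure channels~\cite{rp}. Converse bounds for arbitrary codes are known from broadcast source--channel coding~\cite{rfz,kop,kt}, but they are known to be tight only in special cases, such as uncoded transmission.

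Our main contribution is one inequality that holds for all Boolean queries, together with a description of its equality cases. Let each answer be correct with probability $(1+\theta)/2$, and let $Q(t)$ be the mean square accuracy after $\lfloor tk/\theta^2\rfloor$ answers to independent, identically distributed queries. We show that
\[
\int_0^\infty \frac{G(Q(t))}{t^2}\,dt\le\frac{1}{2(1-\theta^2)},
\]
where $G$ is the increasing function defined in~\eqref{eq:G}. As $k\to\infty$ and $\theta\to0$ with bounded query difficulty, the curves that attain equality are exactly those obtained from Fountain codes under optimal decoding. In particular, for each fixed maximum degree, the truncated Soliton design of~\cite{clh} is Pareto optimal in this limit among all distributions of Boolean queries. We also find the trade-off between sample complexity, query difficulty and acquired information within a factor $1-\theta^2$, allowing the noise to depend on the query size.

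The main tool is the concavity of Gaussian mutual information in the vector of signal-to-noise ratios, due to Payar\'o and Palomar~\cite{pp}. Okuyama and Ohzeki~\cite{oo} used this property to prove a Gibbs--Bogoliubov inequality for spin glasses. Our upper bound on information is their argument, applied to arbitrary functions in place of parities. Chen, Mourrat and Xia~\cite{cmx} used the same property to identify limiting free energies of tensor models. We obtain the integral inequality by taking the tangent plane at an \emph{arbitrary encoder} and evaluating it at direct observation of the labels. The limiting mutual information of dense parity codes~\cite{sourlas} is known~\cite{lmlkz,bm,cmx}, and we include a short proof in the form that we need.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the main results. Section~\ref{sec:proof} proves them, with technical lemmas deferred to the Appendices. Section~\ref{sec:gauss} treats Gaussian inputs, and Section~\ref{sec:con} discusses what remains open.

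\subsection{Notations}
Logarithms are natural. The letters $Z,Z'$ denote standard Gaussian vectors of the appropriate dimension, independent of everything else. For a random vector $A$ and an observation $O$, we write
\[
\mmse(A|O)=\E\|A-\E[A|O]\|^2,\qquad \cI(A)=I(A;A+Z).
\]
Bits take values in $\{-1,1\}$, so the parity of a set $S$ is $\chi_S(x)=\prod_{i\in S}x_i$. A vector-valued function on $\{-1,1\}^k$ has the Fourier expansion $U=\sum_S\hat U_S\chi_S$. For a sequence $(\Omega_d)$ we put $\Omega(x)=\sum_d\Omega_dx^d$, with $0^0=1$.

\section{Model and Problem Statement}\label{sec:model}

Let $X=(X_1,\dots,X_k)$ be uniform on $\{-1,1\}^k$. A \emph{query} is a function $f:\{-1,1\}^k\to\{-1,1\}$ together with a nonempty set $S_f$ that contains all coordinates on which $f$ depends. Its \emph{degree} is $|S_f|$. The answer is $f(X)$ with probability $(1+\theta)/2$ and $-f(X)$ otherwise, with independent errors across answers. We call $\theta\in(0,1)$ the \emph{reliability}. The decoder knows which query each answer belongs to.

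A \emph{rateless design} is a probability distribution $\mu=(\mu_f)$ from which the answered queries are drawn independently. Its query difficulty is $\sum_f\mu_f|S_f|$. The \emph{Fountain design} with degree distribution $\Omega$ draws $d\ge1$ with probability $\Omega_d$ and asks for $\chi_S(X)$, where $S$ is a uniformly random set of size $d$.

The \emph{accuracy} of an observation $O$ is $1-\mmse(X|O)/k\in[0,1]$. This definition assumes the optimal estimator and places no limit on computation. The \emph{accuracy curve} $Q(t)$, $t>0$, of a rateless design is the accuracy after $\lfloor tk/\theta^2\rfloor$ answers. It is nondecreasing.

Consider a sequence of rateless designs with $k\to\infty$ and $\theta\to0$, at any relative speed. If their accuracy curves converge for almost every $t$, we call the limit a \emph{limit curve}. By Helly's theorem, every such sequence has a subsequence with a limit curve. We take limit curves to be nondecreasing, and we identify two of them if they agree almost everywhere.

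The results are expressed through the Gaussian channel for one bit. Put
\[
I_0(\gamma)=\cI(\sqrt\gamma X_1),\qquad \psi(\gamma)=1-\mmse(X_1|\sqrt\gamma X_1+Z)=\E\tanh^2(\gamma+\sqrt\gamma Z).
\]
The function $\psi$ increases continuously and strictly from $0$ to $1$, and $I_0'=(1-\psi)/2$~\cite{gsv}. Define
\begin{equation}\label{eq:G}
G(x)=\sup_{\gamma\ge0}\Big\{I_0(\gamma)-\frac\gamma2(1-x)\Big\}=\frac12\int_0^x\psi^{-1}(y)\,dy,\qquad 0\le x\le1.
\end{equation}
For $x<1$ the supremum is attained at $\gamma=\psi^{-1}(x)$. The function $G$ is continuous and strictly increasing, with $G(0)=0$ and $G(1)=\log2$. Since $\psi'\le\psi'(0)=1$ (see~\eqref{eq:hess} below), we have $G(x)\ge x^2/4$, and $G(x)/x^2\to1/4$ as $x\to0$.

\section{Main Results: Fundamental Trade-offs for Arbitrary Boolean Queries}\label{sec:main}

We begin with the converse, which is not asymptotic and does not restrict the query difficulty.

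\begin{thm}\label{thm:law}
{\it For every $k\ge1$, every $\theta\in(0,1)$ and every rateless design,
\begin{equation}\label{eq:law}
\int_0^\infty\frac{G(Q(t))}{t^2}\,dt\le\frac1{2(1-\theta^2)}.
\end{equation}}
\end{thm}

By Fatou's lemma, every limit curve satisfies
\begin{equation}\label{eq:limlaw}
\int_0^\infty\frac{G(Q(t))}{t^2}\,dt\le\frac12 .
\end{equation}
For example, $Q(t_0)=1$ forces $t_0\ge2\log2$, which is the Shannon limit. If $Q(t_0)=1$ at $t_0=(1+\epsilon)2\log 2$, then $G(Q(t_0/2))\le\epsilon\log2$, so half as many answers give accuracy at most $2\sqrt{\epsilon\log2}$.

We call a limit curve \emph{extremal} if equality holds in~\eqref{eq:limlaw}. Because $G$ is strictly increasing, an extremal curve is Pareto optimal: any limit curve that is at least as high almost everywhere coincides with it.

For a probability distribution $\Omega$ on the positive integers, let $q_\Omega(t)$ be the smallest minimizer over $x\in[0,1]$ of
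\begin{equation}\label{eq:pot}
G(x)+\frac t2\big(1-\Omega(x)\big).
\end{equation}

\begin{thm}\label{thm:ext}
{\it Let $k\to\infty$ and $\theta\to0$.
\begin{enumerate}
\item If $\Omega$ is fixed and finitely supported, and $\Omega_1>0$, then the Fountain design with degree distribution $\Omega$ has limit curve $q_\Omega$. This curve is extremal.
\item Fix $\bard\ge1$. The extremal limit curves of rateless designs with query difficulty at most $\bard$ are exactly the curves $q_\Omega$ with $\sum_dd\,\Omega_d\le\bard$. Each is the limit curve of a sequence of Fountain designs with query difficulty at most $\bard$.
\end{enumerate}}
\end{thm}

The competitors in part 1 may use nonlinear queries of unbounded difficulty. Part 2 says that any extremal design of bounded difficulty can be replaced by Fountain designs that obey the same bound and have the same limit curve.

We next consider a single target, measured by the reduction in entropy. Here we allow a query of degree $d$ to have its own reliability $\theta_d\in(0,\theta]$, where the $\theta_d$ and $\theta<1$ are fixed. We also allow any list of $n$ queries, deterministic or random, that is chosen independently of $X$ and the errors. Its difficulty is the expected average degree.

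For $\alpha\in(0,1)$ and $\bard\ge1$, let the \emph{sample complexity} $n^*$ be the least $n$ for which some list of difficulty at most $\bard$ gives mutual information at least $\alpha k\log2$ about $X$. Define
\begin{equation}\label{eq:r}
r^*=\inf_\Omega\ \sup_{0\le x<1}\ \frac{2(\alpha\log2-G(x))}{\sum_d\Omega_d\,\theta_d^2\,(1-x^d)},
\end{equation}
where $\Omega$ ranges over finitely supported degree distributions with mean at most $\bard$.

\begin{thm}\label{thm:info}
{\it For every $k$ we have $n^*\ge(1-\theta^2)r^*k$. As $k\to\infty$ we have $n^*\le(r^*+o(1))k$, and Fountain designs achieve this upper bound.}
\end{thm}

Thus~\eqref{eq:r} selects query sizes that are optimal for this target within a factor $1-\theta^2$. If every answer is wrong with probability at least $0.4$, the factor is $0.96$.

Suppose that all $\theta_d$ equal $\theta$. Since $d\mapsto x^d$ is convex and nonincreasing, the best $\Omega$ has mean $\bard$ and is supported on $\lfloor\bard\rfloor$ and $\lceil\bard\rceil$. The choice $x=0$ gives $\theta^2r^*\ge2\alpha\log2$, the Shannon bound at high noise. Equality holds if and only if $G(x)\ge\alpha\,\Omega(x)\log 2$ for all $x$. This never happens for $\bard<2$. For $\bard=2$ it happens exactly when $\alpha\le1/(4\log2)\approx0.36$. At high noise, pairwise comparisons are therefore as efficient as queries of any difficulty for the first $36\%$ of the entropy, and no further.

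\section{Proofs of Theorems~\ref{thm:law}--\ref{thm:info}}\label{sec:proof}

We use two published facts. First, for a square-integrable random vector $A$~\cite{gsv},
\begin{equation}\label{eq:immse}
\frac{d}{dt}\cI(\sqrt tA)=\frac12\mmse(A|\sqrt tA+Z).
\end{equation}
Hence $t\mapsto\cI(\sqrt tA)$ is concave, and $\cI(A)\le\frac12\E\|A-\E A\|^2$. These statements also hold conditionally on another observation.

Second, let $A$ be bounded and let $O_\lambda=(\sqrt{\lambda_a}A_a+Z_a)_a$, with all $\lambda_a>0$. Then~\cite{pp}
\begin{equation}\label{eq:hess}
\frac{\partial I(A;O_\lambda)}{\partial\lambda_a}=\frac12\E\Var(A_a|O_\lambda),\qquad
\frac{\partial^2I(A;O_\lambda)}{\partial\lambda_a\partial\lambda_b}=-\frac12\E\big[\Cov(A_a,A_b|O_\lambda)^2\big].
\end{equation}
The entrywise square of a covariance matrix is positive semidefinite, so $I(A;O_\lambda)$ is jointly concave in $\lambda$. The first lemma is the resulting tangent inequality.

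\begin{lem}\label{lem:tan}
{\it Let $A$ and $B$ be jointly distributed square-integrable random vectors, of possibly different dimensions. Then
\[
\cI(B)-\tfrac12\mmse(B|A+Z)\le\cI(A)-\tfrac12\mmse(A|A+Z).
\]}
\end{lem}
\begin{IEEEproof} Appendix~\ref{app:tan}. \end{IEEEproof}

We apply it in both directions to an arbitrary encoder and direct observation.

\begin{lem}\label{lem:two}
{\it Let $U$ be any vector-valued function of $X$, and let $q$ be the accuracy of $U+Z$. For every $x\in[0,1]$,
\begin{equation}\label{eq:two}
kG(q)+\frac12\mmse(U|U+Z)\ \le\ \cI(U)\ \le\ kG(x)+\frac12\sum_S\|\hat U_S\|^2\big(1-x^{|S|}\big).
\end{equation}}
\end{lem}
\begin{IEEEproof}
Take $A=U$ and $B=\sqrt\gamma X$ in Lemma~\ref{lem:tan}. The left side of that lemma is $k(I_0(\gamma)-\gamma(1-q)/2)$, and its supremum over $\gamma$ is $kG(q)$. This proves the first inequality.

For $x<1$, take $A=\sqrt\gamma X$ with $\gamma=\psi^{-1}(x)$, and $B=U$. The right side of Lemma~\ref{lem:tan} is now $kG(x)$. Given $A+Z$ the bits are independent. Their conditional means are independent, centered random variables with second moment $x$. The variables $\E[\chi_S(X)|A+Z]$ are therefore orthogonal, with second moments $x^{|S|}$, and
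\begin{equation}\label{eq:stab}
\mmse(U|\sqrt\gamma X+Z)=\sum_S\|\hat U_S\|^2\big(1-x^{|S|}\big).
\end{equation}
This proves the second inequality for $x<1$. For $x=1$ it reads $\cI(U)\le k\log2$.
\end{IEEEproof}

The next lemma places a binary answer between two Gaussian observations. Comparing channels through conditional variances is a form of the less noisy order; see~\cite{mp,rp}.

\begin{lem}\label{lem:comp}
{\it Let $R$ consist of a query $f$ drawn from $\mu$ and its answer, which has reliability $\theta_f\in(0,1)$. Put $\sigma_f=\theta_f^2/(1-\theta_f^2)$ and
\[
U^-=\big(\theta_f\sqrt{\mu_f}\,f(X)\big)_f,\qquad U^+=\big(\sqrt{\sigma_f\mu_f}\,f(X)\big)_f.
\]
For any observation $O$ that is conditionally independent of $R$ given $X$,
\begin{gather}
\mmse(X|O,U^++Z)\le\mmse(X|O,R),\label{eq:c1}\\
I(X;U^-+Z|O)\le\tfrac12\mmse(U^-|O)\le I(X;R|O)\le I(X;U^++Z|O).\label{eq:c2}
\end{gather}}
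\end{lem}
\begin{IEEEproof} Appendix~\ref{app:comp}. \end{IEEEproof}

Since $O$ is arbitrary, answers can be replaced by Gaussian observations one at a time. By sufficiency, $n$ observations of $U$ in independent standard Gaussian noise are equivalent to $\sqrt nU+Z$.

The last ingredient is the known formula for dense parity codes. For $\mathbf t=(t_1,\dots,t_D)\in[0,\infty)^D$ and $k\ge D$, let $U_{\mathbf t}$ have the coordinate $\big(t_dk/\binom kd\big)^{1/2}\chi_S(X)$ for each set $S$ of size $d\in\{1,\dots,D\}$.

\begin{lem}\label{lem:rs}
{\it As $k\to\infty$,
\[
\frac1k\cI(U_{\mathbf t})\longrightarrow\varphi(\mathbf t):=\min_{0\le x\le1}\Big\{G(x)+\frac12\sum_dt_d(1-x^d)\Big\}.
\]}
\end{lem}
\begin{IEEEproof} Appendix~\ref{app:rs}. \end{IEEEproof}

By~\eqref{eq:hess}, $\cI(U_{\mathbf t})/k$ is $\frac12$-Lipschitz in each $t_d$. The lemma therefore also applies when the parameters depend on $k$ and converge to $\mathbf t$.

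\subsection{Proof of Theorem~\ref{thm:law}}
Given a rateless design $\mu$, define
\begin{equation}\label{eq:U}
U=\big(\sqrt{k\mu_f}\,f(X)\big)_f,\qquad\text{so that }\|U\|^2=k.
\end{equation}
Let $J(t)=\cI(\sqrt tU)/k$, and let $\tilde q(t)$ be the accuracy of $\sqrt tU+Z$. The first inequality in~\eqref{eq:two}, applied to $\sqrt tU$, and~\eqref{eq:immse} give
\[
\frac{G(\tilde q(t))}{t^2}\le\frac{J(t)-tJ'(t)}{t^2}=-\frac{d}{dt}\,\frac{J(t)}{t}.
\]
Since $0\le J(t)/t\le1/2$, integration yields $\int_0^\infty G(\tilde q(t))t^{-2}dt\le1/2$. Replacing the answers by means of~\eqref{eq:c1} shows that
\begin{equation}\label{eq:Qq}
Q(t)\le\tilde q\big(t/(1-\theta^2)\big).
\end{equation}
A change of variable now gives~\eqref{eq:law}.

\subsection{Proof of Theorem~\ref{thm:ext}}

\emph{Step 1: every $q_\Omega$ gives equality in~\eqref{eq:limlaw}.} For $u>0$, let
\[
\rho(u)=\min_{0\le x\le 1}\Big\{uG(x)+\tfrac12(1-\Omega(x))\Big\}.
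\]
This function is concave, with $\rho(0+)=0$ and $\rho(\infty)=1/2$. Its minimizers are those of~\eqref{eq:pot} at $t=1/u$. If $x$ is one of them, then $G(x)$ is a supergradient of $\rho$ at $u$. Hence $q_\Omega$ is nondecreasing, the minimizer is unique for almost every $t$, and
\[
\int_0^\infty\frac{G(q_\Omega(t))}{t^2}\,dt=\int_0^\infty\rho'(u)\,du=\frac12.
\]

\emph{Step 2: part 1.} Let $Q_k$ be the accuracy curve of the Fountain design, and fix $t>0$. We claim that $\liminf Q_k(t)\ge q_\Omega(t)$. The numbers $n_d$ of queries of degree $d$ satisfy $n_d\theta^2/k\to t\Omega_d$ in probability. By conditioning, it suffices to prove the claim for arbitrary deterministic counts with these limits. Denote the resulting accuracy by $q$.

Keep the counts $n_d$, $d\ge2$, fixed, and let $K(m)$ be the mutual information when there are $m$ queries of degree one. Apply~\eqref{eq:c2} to each answer, with $\mu$ uniform on the parities of the corresponding degree. Since $\theta\to0$, Lemma~\ref{lem:rs} gives the same limit for the upper and lower bounds:
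\[
K(m)/k\to\varphi(u,t\Omega_2,t\Omega_3,\dots)=:\kappa(u)\qquad\text{whenever }m\theta^2/k\to u.
\]
The query--answer pairs of degree one are independent and identically distributed given $X$, so the increments of $K$ are nonincreasing. Together with the middle inequality in~\eqref{eq:c2}, this gives
\[
\frac{\theta^2}2(1-q)\le K(n_1+1)-K(n_1)\le\frac{K(n_1)-K(n_1-j)}{j},\qquad 1\le j\le n_1.
\]
Take $j=\lfloor\delta k/\theta^2\rfloor$ with $0<\delta<t\Omega_1$, and let $x_\delta$ be a minimizer in the formula for $\kappa(t\Omega_1-\delta)$. Using $x_\delta$ as a trial value for $\kappa(t\Omega_1)$, we obtain
\begin{equation}\label{eq:slope}
\limsup\,(1-q)\le\frac2\delta\big(\kappa(t\Omega_1)-\kappa(t\Omega_1-\delta)\big)\le1-x_\delta.
\end{equation}
Every limit point of $x_\delta$ as $\delta\to0$ minimizes~\eqref{eq:pot}, and so is at least $q_\Omega(t)$. This proves the claim.

By the claim, Step 1 and~\eqref{eq:limlaw}, every subsequential limit of $Q_k$ equals $q_\Omega$ almost everywhere. By monotonicity, $Q_k\to q_\Omega$ at every continuity point of $q_\Omega$.

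\emph{Step 3: general degree distributions.} Let $\Omega$ have mean at most $\bard$. Form $\Omega^{(j)}$ by moving to degree one all the mass above degree $j$ and a fraction $1/j$ of the remaining mass. This does not increase the mean, and $\Omega^{(j)}(x)\to\Omega(x)$ uniformly on $[0,1]$. Thus $q_{\Omega^{(j)}}(t)\to q_\Omega(t)$ whenever the minimizer of~\eqref{eq:pot} is unique.

For nondecreasing functions with values in $[0,1]$, convergence almost everywhere is equivalent to convergence in $L^1(e^{-t}dt)$. Letting $j$ grow slowly enough with $k$ therefore gives Fountain designs with limit curve $q_\Omega$.

\emph{Step 4: there are no other extremal curves.} Take a sequence of rateless designs with difficulty at most $\bard$ and an extremal limit curve $Q$. With $U$ as in~\eqref{eq:U}, put
\[
\Phi_k(t,s)=\frac1k\cI\big((\sqrt tU,\sqrt sX)\big).
\]
These functions are $\frac12$-Lipschitz in each variable. After passing to a subsequence, they converge pointwise to a function $\Phi$ with $\Phi(0,s)=I_0(s)$. The function $\phi(t)=\Phi(t,0)$ is concave, nondecreasing and bounded. The following lemma extracts a degree distribution from the designs.

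\begin{lem}\label{lem:spec}
{\it There is a probability distribution $\Omega$ on $\{0,1,2,\dots\}$ with mean at most $\bard$ such that, for all $t>0$, $x\in[0,1]$ and $\gamma\ge0$,
\begin{gather}
\phi(t)\le G(x)+\tfrac t2(1-\Omega(x)),\label{eq:s1}\\
\liminf_{\tau\downarrow0}\frac{\Phi(\tau,\gamma)-I_0(\gamma)}\tau\ge\tfrac12\big(1-\Omega(\psi(\gamma))\big).\label{eq:s2}
\end{gather}}
\end{lem}
\begin{IEEEproof} Appendix~\ref{app:spec}. \end{IEEEproof}

Apply Lemma~\ref{lem:tan} with $A=\sqrt tU$ and $B=(\sqrt\tau U,\sqrt sX)$, and let $k\to\infty$. The derivatives of the concave functions $\Phi_k(\cdot,0)$ converge wherever $\phi$ is differentiable. Also, \eqref{eq:Qq} and monotonicity give $\liminf\tilde q(t)\ge Q(t)$ for almost every $t$. Hence, for almost every $t$,
\begin{equation}\label{eq:plane}
\Phi(\tau,s)\le\phi(t)+(\tau-t)\phi'(t)+\frac s2(1-Q(t))\qquad\text{for all }\tau,s\ge0.
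\end{equation}
Setting $\tau=0$ and optimizing over $s$ gives $G(Q(t))\le\phi(t)-t\phi'(t)$. Integrated against $t^{-2}dt$, the left side gives $1/2$ and the right side gives $\phi'(0+)\le1/2$. Therefore $\phi'(0+)=1/2$, and
\begin{equation}\label{eq:eq}
G(Q(t))=\phi(t)-t\phi'(t)\qquad\text{for almost every }t.
\end{equation}
Taking $x=0$ in~\eqref{eq:s1} now shows that $\Omega_0=0$.

Fix $t$ for which~\eqref{eq:plane} and~\eqref{eq:eq} hold, and put $x=Q(t)$. If $x<1$, let $\gamma=\psi^{-1}(x)$. Then~\eqref{eq:plane} at $s=\gamma$ becomes
\[
\Phi(\tau,\gamma)\le G(x)+\frac\gamma2(1-x)+\tau\phi'(t)=I_0(\gamma)+\tau\phi'(t).
\]
Comparison with~\eqref{eq:s2} gives $\phi'(t)\ge(1-\Omega(x))/2$. This also holds if $x=1$, since $\phi'\ge0$. By~\eqref{eq:eq},
\[
\phi(t)\ge G(x)+\tfrac t2(1-\Omega(x)).
\]
In view of~\eqref{eq:s1}, $x$ minimizes~\eqref{eq:pot}. The minimizer is unique for almost every $t$, so $Q=q_\Omega$.

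\subsection{Proof of Theorem~\ref{thm:info}}
Condition on the list $f_1,\dots,f_n$, with degrees $d_1,\dots,d_n$. Apply the last inequality in~\eqref{eq:c2} to each answer, with $\mu$ a point mass. The mutual information is then at most $\cI(U)$ for $U=(\sqrt{\sigma_{f_a}}f_a(X))_{a\le n}$.

The squared Fourier coefficients of $f_a$ sum to one and vanish on sets of size greater than $d_a$. Moreover, $\sigma_{f_a}\le\theta_{d_a}^2/(1-\theta^2)$. Use the second inequality in~\eqref{eq:two} and average over the list. If $\Omega_d$ is the expected fraction of queries of degree $d$, a list that meets the target satisfies
\[
\alpha k\log2\le kG(x)+\frac{n}{2(1-\theta^2)}\sum_d\Omega_d\theta_d^2(1-x^d)\qquad\text{for all }x\in[0,1].
\]
This proves the lower bound.

Conversely, let $r>r^*$, and choose $\Omega$ for which the supremum in~\eqref{eq:r} is less than $r$. Put $t_d=r\Omega_d\theta_d^2$. The expression minimized in Lemma~\ref{lem:rs} exceeds $\alpha\log2$ at every $x<1$, and it equals $\log 2$ at $x=1$. Hence $\varphi(\mathbf t)>\alpha\log2$. By~\eqref{eq:c2}, $\lceil rk\rceil$ answers to the Fountain design give information at least $\cI(U_{\mathbf t})$. By Lemma~\ref{lem:rs}, this exceeds $\alpha k\log2$ for large $k$.

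\section{Extension to Gaussian Inputs}\label{sec:gauss}

Lemma~\ref{lem:tan} does not require binary inputs. We apply it here to the minimum-energy problem of K\"oken and Tuncel~\cite{kt}.

Let $W$ be a standard Gaussian vector in $\mathbb R^k$. An encoder of energy $\cE$ is a function $U(W)$, with values in a Euclidean space of any finite dimension, such that $\E\|U\|^2\le\cE k$. Its distortion at inverse noise level $t$ is $\mmse(W|\sqrt tU+Z)/k$.

A \emph{profile} is a nonincreasing function $\Delta:(0,\infty)\to(0,1]$. A sequence of encoders meets $\Delta$ if the upper limit of its distortions is at most $\Delta(t)$ for every $t$. Let $\cE_{\min}(\Delta)$ be the infimum of the energies at which this is possible. The counterpart of $G$ is
\[
G_N(x)=\sup_{\gamma\ge0}\tfrac12\{\log(1+\gamma)-\gamma(1-x)\}=\tfrac12\big(-\log(1-x)-x\big),\qquad G_N(1)=\infty.
\]

\begin{thm}\label{thm:gauss}
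{\it
\begin{enumerate}
\item Every profile satisfies
\begin{equation}\label{eq:energy}
\cE_{\min}(\Delta)\ge\int_0^\infty\frac{\Delta(t)-1-\log\Delta(t)}{t^2}\,dt.
\end{equation}
\item Let $\Omega$ be a polynomial with nonnegative coefficients, $\Omega_0=0$ and $\Omega_1>0$. Let $1-\Delta_\Omega(t)$ be the smallest minimizer of $G_N(x)-t\Omega(x)/2$ on $[0,1)$. For the profile $\Delta_\Omega$, both sides of~\eqref{eq:energy} equal $\Omega(1)$.
\item For the square-law profile $\Delta(t)=1/(1+t^2)$,
\[
1.570<\pi/2\le\cE_{\min}(\Delta)\le\sqrt{8/3}<1.634.
\]
\end{enumerate}}
\end{thm}

Linear $\Omega$ in part 2 recovers the known optimality of uncoded transmission~\cite{kt}. For the square-law profile, the best earlier lower and upper bounds known to us are about $0.91$ and $2.32$~\cite{bt}. Polynomial encodings of a point on a sphere, which we use below, were studied by Fyodorov~\cite{fyodorov}.

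\begin{IEEEproof}
\emph{Part 1.} Lemma~\ref{lem:tan} with $B=\sqrt\gamma W$ gives the first inequality in~\eqref{eq:two} with $G_N$ in place of $G$, where $1-q$ is the distortion. Integrate it as in the proof of Theorem~\ref{thm:law}, now using $J(t)/t\le\cE/2$. Fatou's lemma gives~\eqref{eq:energy}.

\emph{Part 2.} Let $X=\sqrt k\,W/\|W\|$. Then $\E\|W-X\|^2\le\E(\|W\|^2-k)^2/k=2$. Under any observation, the minimum mean square errors per coordinate of $W$ and $X$ therefore differ by $o(1)$. Define
\[
P_{\mathbf t}(y)=\big(\sqrt{t_dk^{1-d}}\,y^{\otimes d}\big)_{1\le d\le D},\qquad\text{so that}\qquad P_{\mathbf t}(y)\cdot P_{\mathbf t}(y')=k\sum_dt_d\Big(\frac{y\cdot y'}k\Big)^d.
\]
We first show that Lemma~\ref{lem:rs} holds for $P_{\mathbf t}(X)$, with $G_N$ in place of $G$.

For the upper bound, fix $x<1$ and use Lemma~\ref{lem:tan} with $A=\sqrt\gamma W$, $\gamma=x/(1-x)$, and $B=P_{\mathbf t}(X)$. Its right side is $kG_N(x)$. Let $\hat W=\E[W|A+Z]$. Both $\|\hat W\|^2/k$ and $\hat W\cdot X/k$ converge to $x$ in $L^p$ for every finite $p$. The estimator $P_{\mathbf t}(\hat W)$ thus shows that
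\[
\mmse(B|A+Z)\le k\sum_dt_d(1-x^d)+o(k).
\]

For the lower bound, the concentration statement~\eqref{eq:conc} in Appendix~\ref{app:rs} applies to $P_{\mathbf t}(X)$. Take the $s$ given there, and pass to a subsequence on which $q_s$ converges to some $q$. Lemma~\ref{lem:tan} with $A=(P_{\mathbf t}(X),\sqrt sX)$ and $B=\sqrt\gamma W$ gives
\[
\liminf\frac1k\cI(P_{\mathbf t}(X))\ge\frac12\big(\log(1+\gamma)-\gamma(1-q)\big)+\frac12\sum_dt_d(1-q^d)
\]
for every $\gamma$. Taking the supremum over $\gamma$ completes the proof of the formula.

Now use the encoder $P_{(\Omega_1,\dots,\Omega_D)}(X)$, which has energy $\Omega(1)$. At level $t$ it corresponds to $t_d=t\Omega_d$. The mutual information is concave in $t_1$, and its derivative in $t_1$ is half the minimum mean square error of $X$. The argument at~\eqref{eq:slope} shows that the encoder meets $\Delta_\Omega$. Finally, the calculation in Step 1 of the proof of Theorem~\ref{thm:ext}, with $G_N$ and $\Omega(1)-\Omega(x)$, shows that the integral in~\eqref{eq:energy} equals $\Omega(1)$.

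\emph{Part 3.} The integral in~\eqref{eq:energy} is
\[
\int_0^\infty\frac{\log(1+t^2)}{t^2}\,dt-\int_0^\infty\frac{dt}{1+t^2}=\pi-\frac\pi2.
\]
For the upper bound, put $\omega(x)=\sqrt{3/8}\,(x+2/3)(1-x)^{-1/2}$. Its Taylor coefficients are positive, and $\int_0^1\omega=\sqrt{8/3}$. The arithmetic--geometric mean inequality gives $\omega(x)\ge\sqrt{x/(1-x)}$.

Apply part 2 with $\Omega'$ a Taylor polynomial of $\omega$. The minimizer lies in $(0,1)$, so it satisfies $x/(1-x)=t\Omega'(x)$. As the degree grows, any limit point $x<1$ of these minimizers satisfies $x/(1-x)=t\omega(x)$. This implies $x>0$, and then $x/(1-x)\ge t^2$. Thus $\limsup\Delta_\Omega(t)\le1/(1+t^2)$. A diagonal sequence of encoders meets this bound at every rational $t$, and hence, by monotonicity and continuity of the profile, at every $t$.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

We proved an integral inequality for the mean square accuracy curve of every rateless design with noisy Boolean answers. In the limit of many labels and high noise, and with bounded query difficulty, its equality cases are exactly the Fountain curves. In that limit, changing the degree distribution moves accuracy from one sample size to another, and nonlinear or structured queries cannot give a uniform improvement.

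Several questions remain. Inequality~\eqref{eq:limlaw} is a necessary condition, and we have not determined the set of all limit curves. At fixed $\theta$, Theorems~\ref{thm:law} and~\ref{thm:info} still hold, but we do not claim that Fountain designs are exactly optimal. An exact result there would need a further idea, because the concavity that we use can fail for non-Gaussian channels~\cite{km}. It would also be useful to have a counterpart for the bit error rate, and to know which extremal curves can be reached by efficient decoders.

\appendices

\section{Proof of Lemma~\ref{lem:tan}}\label{app:tan}
We first note that $\cI$ is continuous in $L^2$. Let $C$ and $C'$ be square-integrable vectors of the same dimension, and let $0<\epsilon<1$. The observation $C'+Z$ can be simulated by adding $C+\sqrt{1-\epsilon}\,Z$ and $C'-C+\sqrt\epsilon\,Z'$. Data processing and the consequences of~\eqref{eq:immse} give
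\[
\cI(C')\le\frac{\cI(C)}{1-\epsilon}+\frac{\E\|C'-C\|^2}{2\epsilon}.
\]
Exchanging $C$ and $C'$ gives the continuity.

Let $L(\lambda)=\cI((\sqrt{1-\lambda}A,\sqrt\lambda B))$ for $\lambda\in[0,1]$. For bounded $A$ and $B$, this function is concave by~\eqref{eq:hess}. Truncation and continuity extend the concavity to square-integrable $A$ and $B$. The chain rule and~\eqref{eq:immse} give
\begin{align*}
L(\lambda)&\le\cI(\sqrt{1-\lambda}A)+\frac\lambda2\mmse(B|\sqrt{1-\lambda}A+Z)\\
&\le\cI(A)-\frac\lambda2\mmse(A|A+Z)+\frac\lambda2\mmse(B|\sqrt{1-\lambda}A+Z).
\end{align*}
By concavity, $\cI(B)-\cI(A)\le(L(\lambda)-L(0))/\lambda$ for $\lambda\in(0,1]$.

It remains to let $\lambda\to0$. The quantity $\mmse(B|\sqrt{1-\lambda}A+Z)$ is the infimum of $\E\|B-h(\sqrt{1-\lambda}A+Z)\|^2$ over bounded continuous $h$. It is therefore upper semicontinuous in $\lambda$, and the lemma follows.

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
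Condition on $O$, so that $X$ has an arbitrary distribution. Under this distribution, put $v_f=\Var f(X)$ and, for a fixed $i$, $c_f=\Cov(X_i,f(X))$.

The answer to $f$ takes two values, so the conditional mean of $X_i$ is an affine function of it. The answer has variance $1-\theta_f^2+\theta_f^2v_f$ and covariance $\theta_fc_f$ with $X_i$. Observing $R$ thus reduces the mean square error of $X_i$ by exactly
\begin{equation}\label{eq:gain}
\sum_f\mu_f\frac{\sigma_fc_f^2}{1+\sigma_fv_f}.
\end{equation}
The best affine estimator from $U^++Z$ reduces it by $b^T(\mathrm{Id}+\Sigma)^{-1}b$, where $b_f=\sqrt{\sigma_f\mu_f}\,c_f$ and $\Sigma$ is the covariance matrix of $U^+$. For any vector $a$,
\[
a^T\Sigma a\le\Big(\sum_f|a_f|\sqrt{\mu_f\sigma_fv_f}\Big)^2\le\sum_fa_f^2\sigma_fv_f.
\]
Hence $\Sigma\preceq\operatorname{diag}(\sigma_fv_f)$, and $b^T(\mathrm{Id}+\Sigma)^{-1}b$ is at least~\eqref{eq:gain}. Summing over $i$ and averaging over $O$ proves~\eqref{eq:c1}.

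The first inequality in~\eqref{eq:c2} follows from~\eqref{eq:immse}. By Pinsker's inequality, the answer to $f$ has mutual information at least $\theta_f^2v_f/2$ with $X$, which gives the second. For the third, $X$ takes finitely many values, so~\eqref{eq:immse} gives
\[
H(X|O')=\frac12\int_0^\infty\mmse(X|O',\sqrt sX+Z')\,ds
\]
for any observation $O'$. Applying~\eqref{eq:c1} under the integral yields $H(X|O,U^++Z)\le H(X|O,R)$.

\section{Proof of Lemma~\ref{lem:rs}}\label{app:rs}
The upper bound is the second inequality in~\eqref{eq:two}. For the lower bound we add weak side information to make the overlap concentrate, a standard device; see~\cite{bm}.

Write $U=U_{\mathbf t}$, $Y=U+Z$ and $T=\sum_dt_d$. Let $V_s=sX+B_s$, where $B$ is an independent standard Brownian motion in $\mathbb R^k$. Observing $(V_u)_{u\le s}$ is equivalent to observing $\sqrt sX+Z'$. Let $m_s$ and $C_s$ be the conditional mean and covariance of $X$ given $Y$ and $(V_u)_{u\le s}$. The accuracy is $q_s=\E\|m_s\|^2/k$. Let $X',X''$ be independent samples from this conditional distribution, and let $R_s=X'\cdot X''/k$.

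We claim that for some $s=s_k\in(0,k^{-1/8}]$,
\begin{equation}\label{eq:conc}
\E|R_s-q_s|\to0.
\end{equation}
The proof uses only three properties: $\|X\|^2=k$; $\|U\|^2=Tk$; and $X$ is uniform on an orbit of a compact group of orthogonal maps, each of which transforms $U$ by an orthogonal map. These hold for the cube with sign changes, and for the sphere of Section~\ref{sec:gauss} with the orthogonal group.

\emph{Fluctuations given the observations.} The conditional mean of $R_s$ is $\|m_s\|^2/k$. Its conditional variance is
\[
k^{-2}\big(\|C_s\|_F^2+2m_s^TC_sm_s\big)\le2\|C_s\|_F/k,
\]
because $\|C_s\|_F\le\operatorname{tr}C_s=k-\|m_s\|^2$. By~\eqref{eq:hess}, $\E\|C_s\|_F^2=kq_s'$. Therefore
\begin{equation}\label{eq:th}
\E\big(R_s-\|m_s\|^2/k\big)^2\le2\sqrt{q_s'/k}.
\end{equation}

\emph{Fluctuations of the conditional mean.} Let $\nu$ be the distribution of $X$, and put
\[
F_s=\log\int\exp\big(U(x)\cdot Y+x\cdot V_s-sk/2\big)\,\nu(dx).
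\]
By symmetry, the conditional distribution of $F_s$ given $X$ does not depend on $X$. Given $X$, it is a $\sqrt{(T+s)k}$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e inequality gives $\Var F_s\le(T+s)k$.

The innovation process $\beta_s=V_s-\int_0^sm_u\,du$ is a Brownian motion in the filtration of the observations. It\^o's formula gives
\[
dF_s=m_s\cdot dV_s-\tfrac12\|m_s\|^2ds=m_s\cdot d\beta_s+\tfrac12\|m_s\|^2ds.
\]
The stochastic integral over an interval of length $\delta$ has variance at most $\delta k$. For $s,\delta\le1$, the average $(\delta k)^{-1}\int_s^{s+\delta}\|m_u\|^2du$ therefore has standard deviation at most $c/(\delta\sqrt k)$, where $c$ depends only on $T$.

Since $m_u$ is a martingale, $\E\|m_u-m_s\|^2=k(q_u-q_s)$. Also $\|m_u\|\le\sqrt k$. The same average is thus within $2\sqrt{q_{s+\delta}-q_s}$ of $\|m_s\|^2/k$ in $L^1$. It follows that
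\begin{equation}\label{eq:qu}
\E\big|\,\|m_s\|^2/k-q_s\big|\le4\sqrt{q_{s+\delta}-q_s}+\frac c{\delta\sqrt k}.
\end{equation}

Take $\delta=k^{-1/4}$. As $q_s$ is nondecreasing with values in $[0,1]$,
\[
\int_0^{k^{-1/8}}\Big(q_s'+\frac{q_{s+\delta}-q_s}\delta\Big)ds\le2.
\]
Some $s\in(0,k^{-1/8}]$ therefore has $q_s'\le2k^{1/8}$ and $q_{s+\delta}-q_s\le2k^{-1/8}$. For this $s$, \eqref{eq:th} and~\eqref{eq:qu} prove~\eqref{eq:conc}.

\emph{Conclusion.} Comparing sampling with and without replacement gives $U(X')\cdot U(X'')=k\sum_dt_dR_s^d+O(1)$. By~\eqref{eq:conc},
\[
\mmse(U|Y,V_s)=Tk-\E[U(X')\cdot U(X'')]=k\sum_dt_d(1-q_s^d)+o(k).
\]
The side information adds at most $sk/2=o(k)$ to the mutual information. The first inequality in~\eqref{eq:two}, applied to $(U,\sqrt sX)$, now gives
\[
\frac1k\cI(U)\ge G(q_s)+\frac12\sum_dt_d(1-q_s^d)-o(1)\ge\varphi(\mathbf t)-o(1).
\]

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
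A few labels may appear in a large share of the queries, and we first set these aside. Define the load of label $i$ by $\ell_i=k\sum_{f:\,i\in S_f}\mu_f$, so that $\sum_i\ell_i\le\bard k$. Pass to a subsequence on which
\[
a(M)=\lim_{k\to\infty}\frac1k\sum_{i:\,\ell_i>M}\ell_i
\]
exists for every positive integer $M$. These numbers decrease to a limit $a(\infty)$. Choose $M_k\to\infty$ so slowly that the set $H=\{i:\ell_i>M_k\}$ satisfies $k^{-1}\sum_{i\in H}\ell_i\to a(\infty)$. Then $|H|\le\bard k/M_k=o(k)$. Define
\[
\Omega^{(k)}_d=\sum_f\mu_f\sum_{S:\,|S\setminus H|=d}\hat f_S^{\,2},\qquad d\ge0.
\]
These are probability distributions with mean at most $\bard$. Along a further subsequence they converge to a probability distribution $\Omega$, also with mean at most $\bard$.

\emph{Proof of~\eqref{eq:s1}.} Condition on $X_H$, and apply the second inequality in~\eqref{eq:two} to the remaining bits. Averaging over $X_H$ gives
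\[
\cI(\sqrt tU)\le|H|\log2+kG(x)+\frac{tk}2\big(1-\Omega^{(k)}(x)\big).
\]
Divide by $k$ and pass to the limit.

\emph{Proof of~\eqref{eq:s2}.} Let $O=(\sqrt\gamma X+Z',X_H)$, $Y=\sqrt\tau U+Z$ and $x=\psi(\gamma)$. The chain rule and~\eqref{eq:immse} give
\begin{equation}\label{eq:low}
\Phi_k(\tau,\gamma)-I_0(\gamma)\ge\frac1kI(X;Y|O)\ge\frac\tau2\sum_f\mu_f\mmse(f(X)|O,Y).
\end{equation}
As in~\eqref{eq:stab}, $\sum_f\mu_f\mmse(f(X)|O)=1-\Omega^{(k)}(x)$. We show that the extra observation $Y$ changes this sum only slightly.

Fix $f$ and put $N=S_f\setminus H$. The bits are independent given $O$. Pinsker's inequality therefore gives
\[
\mmse(f(X)|O)-\mmse(f(X)|O,Y)\le2I(X_N;Y|O)\le2I(X_N;Y|O,X_{N^c})\le\tau\sum_{i\in N}\ell_i.
\]
The last step holds because, given $X_{N^c}$, only the coordinates of $U$ whose queries meet $N$ can vary. Their total squared length is at most $\sum_{i\in N}\ell_i$.

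The loss is thus at most $\tau M^2$ if $|S_f|\le M$ and $\ell_i\le M$ for all $i\in N$. For every other query the loss is at most one. These other queries have total probability at most
\[
\frac{\bard}M+\frac1k\sum_{i\notin H:\,\ell_i>M}\ell_i\ \longrightarrow\ \frac{\bard}M+a(M)-a(\infty).
\]
Letting $k\to\infty$ in~\eqref{eq:low}, we obtain
\[
\frac{\Phi(\tau,\gamma)-I_0(\gamma)}\tau\ge\frac12\Big(1-\Omega(x)-\tau M^2-\frac{\bard}M-a(M)+a(\infty)\Big).
\]
Let $\tau\to0$ and then $M\to\infty$.

\end{document}
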